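\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[ruled]{algorithm2e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{Smooth Nonlinear Convex Optimization: First-Order Rates Governed by the Jacobian at the Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known rates of primal-dual methods for nonlinear convex constraints depend on a bound for the constraint Jacobian over a region containing the iterates. We show that, for constraints with Lipschitz gradients, the norm $G$ of the Jacobian at one solution is enough. The objective may be a smooth function plus a simple one, and a saddle point is assumed to exist. A prediction correction method reaches accuracy $\eps$ with $O(1+R\sqrt{H/\eps}+\rho GR/\eps)$ evaluations of the constraints and of the Lagrangian gradient. Here $R$ bounds the initial distance, $\rho$ bounds the multiplier, and $H=L_0+\rho(\sum_{i\ge1}L_i^2)^{1/2}$ is formed from given Lipschitz constants of the gradients. The cost of constraint curvature thus falls from order $\eps^{-1}$ to order $\eps^{-1/2}$, and the bound is optimal for deterministic methods in high dimension. For fully smooth problems with quadratic growth and linearly independent active gradients at the solution, a restarted version converges linearly from any starting point. Its rate has the same form as the optimal rate for linear equality constraints.
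\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

First-order methods are well understood for the linearly constrained convex problem
\begin{equation}
\min\{f(x)\mid Ax\le b,\ x\in\X\}.
\end{equation}
The primal-dual method of \cite{CP}, the customized proximal point algorithm (PPA) \cite{HYZ} and the prediction correction (PC) methods \cite{HY} all choose their parameters from the single number $\norm{A}$. Let $\nabla f$ be $L_0$-Lipschitz, let $R$ bound the initial distance to a solution, and let $\rho$ bound a multiplier. Accelerated methods \cite{Nes05,CLO} then need
\begin{equation}\label{linear}
O\big(R\sqrt{L_0/\eps}+\rho\norm{A}R/\eps\big)
\end{equation}
iterations, which is optimal \cite{OX}. For equality constraints and an objective with condition number $\kappa$, the optimal number of products with $A$ is of order $\sqrt{\kappa}\,(\norm{A}/\sigma)\log(1/\eps)$, where $\sigma$ is the least positive singular value of $A$ \cite{SCKR}.

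This paper concerns the nonlinear problem
\begin{equation}\label{P}
f^*=\min\{f(x)\mid \phi_i(x)\le0,\ i=1,\dots,m,\ x\in\X\}
\end{equation}
with convex data. Write $\Phi=(\phi_1,\dots,\phi_m)^T$, and let $\D\Phi$ be its Jacobian. We assume that the Lagrangian
\begin{equation}
\Lag(x,\lambda)=f(x)+\lambda^T\Phi(x)
\end{equation}
has a saddle point $(x^*,\lambda^*)$ on $\X\times\R^m_+$. The question is what should take the place of $\norm{A}$.

The usual answer is a bound $M$ for $\norm{\D\Phi}$ over a region containing the iterates. It gives the term $\rho MR/\eps$ in \cite{YN,HA,BDL}. Recent adaptive methods \cite{WLO,LSF} remove the need to know such constants. The closest result to ours is due to Zhang and Lan \cite{ZL}. Their sliding method forms only $O(\eps^{-1/2})$ full Jacobians, but its bound on the number of products with them is still of order $\rho MR/\eps$. If the Jacobian is $L$-Lipschitz, $M$ can be as large as $\norm{\D\Phi(x^*)}+LR$. In the worst case, therefore, the curvature of the constraints enters these counts through the unaccelerated term $\rho LR^2/\eps$.

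Wang and Gong \cite{WG} extended the relaxed PPA and the PC method to \eqref{P} and proposed to use the \emph{local} Jacobian. Their parameter rule involves only $\norm{\D\Phi}$ at the current points, but no rate is proved for it. Their $O(1/t)$ estimate needs decreasing proximal matrices built from a global constant. In the sequence they exhibit, the first matrix grows linearly with $t$. This leaves open whether a local Jacobian can govern the global rate of any method.

We show that it can, and that the Jacobian at the solution suffices. Let $f$ be an $L_0$-smooth function plus a simple one, and let $\phi_i$ be $L_i$-smooth on $\R^n$. Put
\begin{equation}
G=\norm{\D\Phi(x^*)},\qquad H=L_0+\rho\,(L_1^2+\dots+L_m^2)^{1/2}.
\end{equation}
We count evaluations of the function values together with one gradient of the Lagrangian. The Jacobian is never formed.
\begin{itemize}
\item A new PC method needs $O(1+R\sqrt{H/\eps}+\rho GR/\eps)$ evaluations (Theorem \ref{thm:main}). This is \eqref{linear} with $A=\D\Phi(x^*)$ and with $H$ in place of $L_0$. The method uses $R$, $\rho$ and the ratios of $L_1,\dots,L_m$, but not $G$. At the price of a larger $H$, only the active constraints count in $G$.
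\item If $\Lag(\cdot,\lambda^*)$ grows quadratically with modulus $\mu$, the count is $O((1+\sqrt{H/\mu})\log(1/\eps)+\rho G/\sqrt{\mu\eps})$ (Theorem \ref{thm:qg}).
\item If in addition $f$ is smooth, $\X=\R^n$ and the active gradients at $x^*$ are independent, the count is $O(\sqrt{H/\mu}\,(1+G/\sigma)\log(1/\eps))$ (Theorem \ref{thm:lin}). Here $\sigma>0$ is computed from $\D\Phi(x^*)$ and the slacks at $x^*$, and bounds on the constants are assumed known.
\end{itemize}
Theorem \ref{thm:low} gives lower bounds for deterministic methods. They match the first count and the leading terms of the other two. These statements concern large $n$ and $m$; for few constraints, dual cutting planes can be faster \cite{Xu}. Under independence of the active gradients, exponential convergence of an augmented primal-dual flow was known, with an exponent that depends on the starting point \cite{TQL}.

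Several ingredients are borrowed. We use smoothing \cite{Nes05}, entropic multiplier steps \cite{TB}, the averaged query points of accelerated level methods \cite{Lan}, and corrections along separating hyperplanes \cite{He97,SS}. Replacing a global gradient bound by gradients at the solution is a familiar device in stochastic optimization \cite{SST,WS}. To our knowledge, the two-point estimate of Lemma \ref{lem:key} and the correction that exploits it are new.

Section \ref{sec2} fixes the assumptions. Section \ref{sec3} studies a dual proximal point step, and Section \ref{sec4} builds the PC method on it. Section \ref{sec5} treats quadratic constraints and lower bounds, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Vector norms are Euclidean and matrix norms are spectral. Inequalities between vectors and the positive part $u_+$ are taken componentwise.

\subsection{Assumptions and Cost}

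The set $\X\subset\R^n$ is closed and convex, and $x^0\in\X$. The objective is $f=f_0+h$, where $h$ is closed, convex and finite on $\X$. The functions $f_0,\phi_1,\dots,\phi_m$ are convex on $\R^n$, with Lipschitz gradients of constants $L_0,L_1,\dots,L_m$. The method is given a unit vector $w\in\R^m_+$, and $L$ denotes a number such that
\begin{equation}\label{w}
L_i\le Lw_i,\qquad i=1,\dots,m.
\end{equation}
Taking $w$ proportional to $(L_1,\dots,L_m)$ gives $L=(\sum_{i\ge1}L_i^2)^{1/2}$. Equal weights are always allowed and give $L=\sqrt m\max_{i\ge1}L_i$.

One \emph{evaluation} at $y$ returns $f_0(y)$ and $\Phi(y)$, and then $\nabla f_0(y)+\D\Phi(y)^T\lambda$ for one vector $\lambda$ chosen by the method. We regard $h$ and $\X$ as simple. This means that the projection $P_\X$ and the auxiliary problems \eqref{dual} and \eqref{pred} are solved exactly and are not counted. Solving them requires no further evaluation.

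For $\rho\ge\norm{\lambda^*}$, the error of $x\in\X$ is
\begin{equation}
E(x)=f(x)-f^*+\rho\norm{\Phi(x)_+}.
\end{equation}
The saddle point property gives $f(x)-f^*\ge-\norm{\lambda^*}\norm{\Phi(x)_+}$. Hence, when $\rho\ge2\norm{\lambda^*}$, the bound $E(x)\le\eps$ implies $|f(x)-f^*|\le\eps$ and $\norm{\Phi(x)_+}\le2\eps/\rho$.

\subsection{Reference Pairs}

Every convex function $\phi$ with an $\ell$-Lipschitz gradient on $\R^n$ satisfies \cite[Theorem 2.1.5]{NesBook}
\begin{equation}\label{coco}
\norm{\nabla\phi(y)-\nabla\phi(x)}^2\le2\ell\,[\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y)].
\end{equation}
For a pair $(x,s)\in\X\times\R^m_+$, define
\begin{equation}
e(y)=\Phi(x)+s-\Phi(y)-\D\Phi(y)(x-y)\ge0,\qquad \Lag_s(x,\lambda)=\Lag(x,\lambda)+\lambda^Ts.
\end{equation}
We call $(x,s)$ a \emph{$G$-reference} if some matrix $A$, with rows $a_i^T$ and $\norm A\le G$, satisfies
\begin{equation}\label{ref}
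\norm{\nabla\phi_i(y)-a_i}^2\le2Lw_i\,e_i(y),\qquad\forall\,y\in\R^n,\ i=1,\dots,m.
\end{equation}
References are used only in the analysis.

\begin{lemma}\label{lem:ref}
(a) If $x\in\X$ and $\norm{\D\Phi(x)}\le G$, then $(x,0)$ is a $G$-reference.

(b) Let $I$ contain all indices active at $x^*$. Suppose that the rows of $\D\Phi(x^*)$ indexed by $I$ form a matrix of norm at most $G$, and that
\begin{equation}\label{inactive}
L_i+\frac{\norm{\nabla\phi_i(x^*)}^2}{2|\phi_i(x^*)|}\le Lw_i,\qquad\forall\,i\notin I.
\end{equation}
Then $(x^*,-\Phi(x^*))$ is a $G$-reference.
\end{lemma}
\begin{proof}
For (a), take $A=\D\Phi(x)$ and use \eqref{w} and \eqref{coco}. The same argument covers the rows $i\in I$ in (b). For $i\notin I$, take $a_i=0$. By \eqref{coco} and the Cauchy--Schwarz inequality,
\[
\norm{\nabla\phi_i(y)}^2\le\Big(\norm{\nabla\phi_i(x^*)}+\sqrt{2L_i(e_i(y)-s_i)}\Big)^2\le\Big(\frac{\norm{\nabla\phi_i(x^*)}^2}{s_i}+2L_i\Big)e_i(y).\qedhere
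\]
\end{proof}

\section{Dual Proximal Point Step}\label{sec3}

\subsection{From the Multiplier Update to a Smoothed Lagrangian}

Fix a center $\hat\lambda\in\R^m_+$ and a radius $\rho>0$, and put
\begin{equation}\label{H}
\Lambda=\{\lambda\in\R^m_+\mid\norm{\lambda-\hat\lambda}\le\rho\},\qquad H=L_0+L\max_{\lambda\in\Lambda}\norm\lambda .
\end{equation}
Since $\hat\lambda+\rho w\in\Lambda$, we have $H\ge\rho L$. When $\hat\lambda=0$, we have $H=L_0+\rho L$. We add a weighted entropy to the usual quadratic proximal term:
\begin{equation}
\omega(\lambda)=\frac{\norm{\lambda-\hat\lambda}^2}{2\rho^2}+\frac1\rho\sum_{i:\,w_i>0}w_i\,\mathrm{KL}(\lambda_i,\hat\lambda_i+\rho w_i),\qquad \mathrm{KL}(a,c)=a\log\frac ac-a+c.
\end{equation}
For $\eps>0$, the dual step at $y$ and its value are
\begin{equation}\label{dual}
\lambda(y)=\arg\max\{\lambda^T\Phi(y)-\eps\omega(\lambda)\mid\lambda\in\Lambda\},\qquad S(y)=f_0(y)+\lambda(y)^T\Phi(y)-\eps\omega(\lambda(y)).
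\end{equation}
This problem is separable apart from one ball constraint. The function $S$ is a maximum of smooth convex functions with a unique maximizer. Hence it is convex and differentiable, and $\nabla S(y)=\nabla f_0(y)+\D\Phi(y)^T\lambda(y)$ costs one evaluation. Let $F=S+h$.

\begin{lemma}\label{lem:dual}
For all $y\in\X$,
\begin{equation}\label{sandwich}
F(y)\le\max_{\lambda\in\Lambda}\Lag(y,\lambda)\le F(y)+5\eps .
\end{equation}
Moreover, for $\lambda=\lambda(y)$ and $\tilde\lambda=\lambda(\tilde y)$,
\begin{equation}\label{mono}
(\tilde\lambda-\lambda)^T[\Phi(\tilde y)-\Phi(y)]\ge\eps\Big(\frac{\norm{\tilde\lambda-\lambda}^2}{\rho^2}+\frac W\rho\Big),\qquad W=\sum_{i:\,\tilde\lambda_i\ne\lambda_i}\frac{w_i(\tilde\lambda_i-\lambda_i)^2}{\max\{\lambda_i,\tilde\lambda_i\}}.
\end{equation}
\end{lemma}
\begin{proof}
We have $0\le\mathrm{KL}(a,c)\le(a-c)^2/c$. Hence $0\le\omega(\lambda)\le\frac12+\norm{\lambda-\hat\lambda-\rho w}^2/\rho^2\le5$ on $\Lambda$, which gives \eqref{sandwich}.

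Let $K$ be the right-hand side of \eqref{mono}. The second derivative of $\tau\mapsto\eps\omega(\lambda+\tau(\tilde\lambda-\lambda))$ is at least $K$ on $(0,1)$. The optimality of $\lambda$ therefore gives
\[
\lambda^T\Phi(y)-\eps\omega(\lambda)\ge\tilde\lambda^T\Phi(y)-\eps\omega(\tilde\lambda)+K/2 .
\]
Adding the corresponding inequality for $\tilde\lambda$ proves \eqref{mono}.
\end{proof}

\subsection{Variation of the Gradient}

Fix $R>0$. For an integer $t\ge1$, put
\begin{equation}\label{par}
\theta=1/t,\qquad\eta=R/\sqrt t .
\end{equation}
We call a pair $(x,s)$ \emph{admissible for $(\eps,t)$} in either of the following cases.
\begin{itemize}
\item[(i)] It is a $G$-reference, and
\begin{equation}\label{cond}
t^2\ge12\Big(\frac{HR^2}{\eps}+\frac{\rho^2G^2R^2}{\eps^2}\Big).
\end{equation}
\item[(ii)] We have $s=0$, $\hat\lambda=0$ and $\norm{\D\Phi(x)}\le G$. The map $\D\Phi$ is $L'$-Lipschitz in the spectral norm, \eqref{cond} holds with $H$ replaced by $L_0+\rho L'$, and $t^3\ge(32\rho L'R^2/\eps)^2$.
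\end{itemize}
For even $t$, a pair that is admissible for $(\eps,t)$ is also admissible for $(4\eps,t/2)$.

\begin{lemma}\label{lem:key}
Let $(x,s)$ be admissible for $(\eps,t)$, and let $\norm{\tilde y-y}\le\theta\eta$. Then
\begin{equation}\label{key}
3\eta\norm{\nabla S(\tilde y)-\nabla S(y)}\le2\eps+\beta,\qquad\text{where }\ \beta=\lambda(y)^Te(y)+\lambda(\tilde y)^Te(\tilde y).
\end{equation}
\end{lemma}
\begin{proof}
Write $\lambda,\tilde\lambda$ for the two multipliers and $J,\tilde J$ for the Jacobians at $y,\tilde y$. Put
\[
c=(\lambda-\tilde\lambda)_+,\qquad\tilde c=(\tilde\lambda-\lambda)_+,\qquad q=\tilde J^T\tilde c-J^Tc .
\]
Then $\nabla S(\tilde y)-\nabla S(y)=\nabla f_0(\tilde y)-\nabla f_0(y)+(\tilde J-J)^T\min\{\lambda,\tilde\lambda\}+q$. In either case, with the corresponding $H$, the terms before $q$ have total norm at most $H\theta\eta$. Since $\theta\eta^2=R^2/t^2$, condition \eqref{cond} gives $3H\theta\eta^2\le\eps$. It remains to prove that $3\eta\norm q\le\eps+\beta$.

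Convexity gives $J(\tilde y-y)\le\Phi(\tilde y)-\Phi(y)\le\tilde J(\tilde y-y)$. The left-hand side of \eqref{mono} is therefore at most $q^T(\tilde y-y)$, and
\begin{equation}\label{q}
\frac{\norm{\tilde\lambda-\lambda}^2}{\rho^2}+\frac W\rho\le\frac{\theta\eta\norm q}{\eps}.
\end{equation}
For any matrix $A$, we also have
\begin{equation}\label{split}
q=A^T(\tilde\lambda-\lambda)+(\tilde J-A)^T\tilde c-(J-A)^Tc .
\end{equation}

\emph{Case (i).} Take $A$ from \eqref{ref}. If $c_i>0$, then $\lambda_i=\max\{\lambda_i,\tilde\lambda_i\}$ and
\[
c_i\norm{\nabla\phi_i(y)-a_i}\le\sqrt{w_ic_i^2/\lambda_i}\,\sqrt{2L\lambda_ie_i(y)} .
\]
The same estimate holds with tildes when $\tilde c_i>0$. Summing and applying the Cauchy--Schwarz inequality, we get $\norm q\le G\norm{\tilde\lambda-\lambda}+\sqrt{2L\beta W}$. A second application, together with \eqref{q}, yields
\[
\norm q^2\le(\rho^2G^2+2\rho L\beta)\,\theta\eta\norm q/\eps .
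\]
Hence $3\eta\norm q\le3R^2(\rho^2G^2+2\rho L\beta)/(t^2\eps)\le\eps+\beta$, by \eqref{cond} and $\rho L\le H$.

\emph{Case (ii).} Take $A=\D\Phi(x)$. The convex function $c^T\Phi$ has an $L'\norm c$-Lipschitz gradient, and $0\le c\le\lambda$. So \eqref{coco} gives $\norm{(J-A)^Tc}^2\le2L'\norm{\tilde\lambda-\lambda}\lambda^Te(y)$, and likewise for $\tilde c$. By \eqref{split},
\[
\norm q\le G\norm{\tilde\lambda-\lambda}+2\big(L'\beta\norm{\tilde\lambda-\lambda}\big)^{1/2}.
\]
If the first term is the larger one, \eqref{q} gives $\norm q\le4\rho^2G^2\theta\eta/\eps$, so $3\eta\norm q\le\eps$. Otherwise, \eqref{q} gives $\norm q^3\le256(\rho L'\beta)^2\theta\eta/\eps$. Since $\theta\eta^4=R^4/t^3\le\eps^2/(32\rho L')^2$, we obtain $(3\eta\norm q)^3\le\frac{27}4\eps\beta^2\le(\eps+\beta)^3$.
\end{proof}

\begin{remark}
The global smoothness constant of $S$ is not controlled by $G$. Lemma \ref{lem:key} says that wherever $\nabla S$ changes quickly, one of the two tangent planes lies far below the Lagrangian at the reference point. The method cannot observe this gain, and it cannot tell which plane has it.
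\end{remark}

\section{Prediction Correction Method}\label{sec4}

The method keeps an approximate solution $\bar x\in\X$ and a proximal center $z\in\X$. The prediction step computes
\begin{equation}\label{pred}
\left\{\begin{aligned}
y&=\bar x+\theta(z-\bar x),\qquad g=\nabla S(y),\\
\tilde z&\in\arg\min\{g^Tx+h(x)\mid x\in\X,\ \norm{x-z}\le\eta\},\\
\tilde y&=\bar x+\theta(\tilde z-\bar x),\qquad\tilde g=\nabla S(\tilde y),
\end{aligned}\right.
\end{equation}
where ties are broken by a fixed rule. The ball constraint holds strictly at $z$, so it has a multiplier $r\ge0$. This means that $r\norm{\tilde z-z}=r\eta$ and
\begin{equation}\label{VI}
h(x)-h(\tilde z)+(x-\tilde z)^T[g+r(\tilde z-z)]\ge0,\qquad\forall\,x\in\X .
\end{equation}
Thus $\tilde z$ is a proximal step with a varying regularization parameter $r$. When $h=0$, $\X=\R^n$ and $g\neq0$, it is $z-\eta g/\norm g$.

If $\tilde y$ lowers $F$ by $\theta\eps$, it replaces $\bar x$. Otherwise the center is corrected:
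\begin{equation}\label{corr}
v=r(z-\tilde z)+\tfrac12(\tilde g-g),\qquad z^+=P_\X\big(z-\eta v/\norm v\big).
\end{equation}
The vector $v$ resembles the primal block $r(x-\tilde x)+\D\Phi^T(\tilde\lambda-\lambda)$ of the predictive direction in \cite{WG}. The factor $\frac12$ averages the two tangent planes, so that the gains at both ends are collected.

\begin{algorithm}[t]
\caption{One stage of the PC method}\label{alg1}
\KwIn{$x^0,\bar x\in\X$; $\hat\lambda,\rho,w,R,\eps,t$.}
Set $z=x^0$ and $k=0$, and define $\theta,\eta$ by \eqref{par}\;
\While{$k<t$}{
Compute the prediction \eqref{pred}\;
\eIf{$F(\tilde y)\le F(\bar x)-\theta\eps$}{
\emph{Descent step:} set $\bar x=\tilde y$\;
}{
\emph{Correction step:} set $k=k+1$, $\lambda^k=\frac12[\lambda(y)+\lambda(\tilde y)]$, and $v^k=v$ from \eqref{corr}\;
\lIf{$v^k=0$}{\Return $(\bar x,\lambda^k)$}
Set $z=z^+$\;
}}
\Return $(\bar x,\bar\lambda)$, where $\bar\lambda$ is the average of $\lambda^1,\dots,\lambda^t$ with weights $1/\norm{v^k}$\;
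\end{algorithm}

\subsection{Convergence Analysis for the PC Method}

\begin{theorem}[Contraction]\label{thm:con}
Let $(x,s)$ be admissible for $(\eps,t)$. Every correction step with $v^k\ne0$ satisfies
\begin{equation}\label{contr}
\norm{z^+-x}^2\le\norm{z-x}^2-\eta^2-\frac{2\eta}{\norm{v^k}}\big[F(\bar x)-\Lag_s(x,\lambda^k)-2\eps\big].
\end{equation}
If also $\norm{x^0-x}\le R$, then any output $(\bar x,\bar\lambda)$ of Algorithm \ref{alg1} lies in $\X\times\Lambda$ and satisfies
\begin{equation}\label{gap}
\Lag(\bar x,\lambda)-\Lag_s(x,\bar\lambda)\le7\eps,\qquad\forall\,\lambda\in\Lambda .
\end{equation}
\end{theorem}
\begin{proof}
Consider a correction step, and put $\gamma=\eta\norm{\tilde g-g}$. Define two convex minorants of $F$:
\[
\psi(u)=S(y)+g^T(u-y)+h(u),\qquad\tilde\psi(u)=S(\tilde y)+\tilde g^T(u-\tilde y)+h(u).
\]
Since $f_0$ is convex and $\omega\ge0$, we have $\psi(x)\le\Lag_s(x,\lambda(y))-\lambda(y)^Te(y)$, and likewise for $\tilde\psi$. Hence
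\begin{equation}\label{up}
\tfrac12(\psi+\tilde\psi)(x)\le\Lag_s(x,\lambda^k)-\beta/2 .
\end{equation}

The descent test has failed, so $\tilde\psi(\tilde y)=F(\tilde y)>F(\bar x)-\theta\eps$. Convexity of $S$ gives $\psi(\tilde y)\ge F(\tilde y)-(\tilde g-g)^T(\tilde y-y)\ge F(\tilde y)-\theta\gamma$. Now $\tilde y=(1-\theta)\bar x+\theta\tilde z$, and both minorants are at most $F(\bar x)$ at $\bar x$. Their convexity yields
\begin{equation}\label{low}
\tilde\psi(\tilde z)\ge F(\bar x)-\eps,\qquad\psi(\tilde z)\ge F(\bar x)-\eps-\gamma .
\end{equation}
By \eqref{VI}, \eqref{up} and \eqref{low},
\[
v^T(\tilde z-x)\ge\tfrac12(\psi+\tilde\psi)(\tilde z)-\tfrac12(\psi+\tilde\psi)(x)\ge F(\bar x)-\Lag_s(x,\lambda^k)-\eps+(\beta-\gamma)/2 .
\]
Since $\eta\norm v\le r\eta^2+\gamma/2$, we also have $v^T(z-\tilde z)\ge r\eta^2-\gamma/2\ge\eta\norm v-\gamma$. We add these two inequalities and use $\beta-3\gamma\ge-2\eps$ from Lemma \ref{lem:key}:
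\begin{equation}\label{sep}
v^T(z-x)\ge\eta\norm v+F(\bar x)-\Lag_s(x,\lambda^k)-2\eps .
\end{equation}
The projection is nonexpansive, so expanding $\norm{z-\eta v/\norm v-x}^2$ proves \eqref{contr}.

Sum \eqref{contr} over the $t$ corrections. Since $t\eta^2=R^2\ge\norm{x^0-x}^2$, the average of the brackets with weights $1/\norm{v^k}$ is nonpositive. The value $F(\bar x)$ never increases, and $\Lag_s(x,\cdot)$ is affine. So the output satisfies $F(\bar x)\le\Lag_s(x,\bar\lambda)+2\eps$. If the stage stops with $v^k=0$, the same bound follows directly from \eqref{sep}. Finally, \eqref{sandwich} gives \eqref{gap}.
\end{proof}

\subsection{Parameter Selection}

Let $t=2^p$. The \emph{PC method with parameters $(\eps,t)$} starts from $\bar x=x^0$ and runs Algorithm \ref{alg1} with
\begin{equation}
(\eps_j,t_j)=(4^{p-j}\eps,\,2^j),\qquad j=0,1,\dots,p .
\end{equation}
Each stage inherits $\bar x$ from the previous one and resets $z$ to $x^0$. The last stage provides the output.

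\begin{theorem}\label{thm:gap}
Suppose that $\lambda^*\in\Lambda$, that $\norm{x^0-x^*}\le R$, and that $(x^*,s^*)$ is admissible for $(\eps,t)$ for some $s^*$ with $0\le s^*\le-\Phi(x^*)$. Then the PC method stops after at most $136t$ evaluations. Its output satisfies \eqref{gap} for every pair $(x,s)$ that is admissible for $(\eps,t)$ and has $\norm{x^0-x}\le R$.
\end{theorem}
\begin{proof}
The pair $(x^*,s^*)$ is admissible in every stage, and $\Lag_{s^*}(x^*,\cdot)\le f^*$ on $\Lambda$. In stage $0$ we have $\theta=1$, so $\tilde y$ does not depend on $\bar x$. That stage has at most one descent step.

Let $j\ge1$. By \eqref{sandwich} and Theorem \ref{thm:con} for stage $j-1$, stage $j$ starts with $F(\bar x)\le f^*+28\eps_j$. On $\X$ we have $F\ge\Lag(\cdot,\lambda^*)-5\eps_j\ge f^*-5\eps_j$. Each descent step lowers $F$ by $\eps_j/t_j$, so there are at most $33t_j$ of them.

Thus stage $j$ has at most $34t_j$ iterations, each with two evaluations, and $\sum_jt_j<2t$. The last assertion is Theorem \ref{thm:con} for stage $p$.
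\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $\norm{x^0-x^*}\le R$, $\norm{\lambda^*}\le\rho$ and $\hat\lambda=0$.

(a) With $G=\norm{\D\Phi(x^*)}$, the PC method finds $\bar x\in\X$ with $E(\bar x)\le\eps$ in
\begin{equation}\label{main}
O\Big(1+R\sqrt{\frac{L_0+\rho L}{\eps}}+\frac{\rho GR}{\eps}\Big)\quad\text{evaluations.}
\end{equation}

(b) If $I$ contains the active indices and $L$ also satisfies \eqref{inactive}, then \eqref{main} holds with $G$ equal to the norm of the rows of $\D\Phi(x^*)$ indexed by $I$.

(c) If $\D\Phi$ is $L'$-Lipschitz in the spectral norm, then for any $w$ it suffices to use
\[
O\Big(1+R\sqrt{\frac{L_0}{\eps}}+\Big(\frac{\rho L'R^2}{\eps}\Big)^{2/3}+\frac{\rho\norm{\D\Phi(x^*)}R}{\eps}\Big)\quad\text{evaluations.}
\]
All implied constants are absolute.
\end{theorem}
\begin{proof}
Take $s^*=0$ in (a) and (c), and $s^*=-\Phi(x^*)$ in (b). Let $t$ be the least power of two for which $(x^*,s^*)$ is admissible for $(\eps/7,t)$. It has the stated order, by Lemma \ref{lem:ref} and case (i) for (a) and (b), and by case (ii) for (c). Since $\max_{\lambda\in\Lambda}\Lag(\bar x,\lambda)=f^*+E(\bar x)$, Theorem \ref{thm:gap} completes the proof.
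\end{proof}

\begin{remark}
The constants $G$, $L_0$, $L$ and $L'$ enter only through $t$. One may try $t=1,2,4,\dots$, abort each run after $136t$ evaluations, and keep the point with the least value of $f+\rho\norm{\Phi_+}$. This point has error at most $\eps$ within the same order of evaluations. Only $R$, $\rho$, $w$ and $\eps$ are then used, although no stopping test results.
\end{remark}

\subsection{Restarts and Linear Convergence}

Assume now that, for some $\mu>0$,
\begin{equation}\label{QG}
\Lag(x,\lambda^*)-f^*\ge\frac\mu2\norm{x-x^*}^2,\qquad\forall\,x\in\X .
\end{equation}
This holds if $f$ is strongly convex. It also holds if some strongly convex constraint has a positive multiplier. In this subsection the method is given the constants that appear in the statements.

\begin{theorem}\label{thm:qg}
Let \eqref{QG} hold, and let $\norm{x^0-x^*}\le R_0$, $\norm{\lambda^*}\le\rho$, $\norm{\D\Phi(x^*)}\le G$ and $H=L_0+\rho L$. For $\eps\le\mu R_0^2/8$, the restarted PC method reaches $E(\bar x)\le\eps$ in
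\[
O\Big(\big(1+\sqrt{H/\mu}\,\big)\log\frac{\mu R_0^2}{\eps}+\frac{\rho G}{\sqrt{\mu\eps}}\Big)\quad\text{evaluations.}
\]
\end{theorem}
\begin{proof}
Let $R_j=2^{-j}R_0$. Given $x^j$ within distance $R_j$ of $x^*$, Theorem \ref{thm:main}(a) provides $x^{j+1}$ with $E(x^{j+1})\le\mu R_j^2/8$. Its cost is $O(1+\sqrt{H/\mu}+\rho G/(\mu R_j))$. Since $E\ge\Lag(\cdot,\lambda^*)-f^*$, condition \eqref{QG} gives $\norm{x^{j+1}-x^*}\le R_{j+1}$. Stop after the first round $j$ with $\mu R_j^2/8\le\eps$. In that round $R_j\ge\sqrt{2\eps/\mu}$, and summing the costs proves the claim.
\end{proof}

To obtain a linear rate, we also move the dual center and shrink the dual radius.

\begin{theorem}\label{thm:lin}
Let $\X=\R^n$ and $h=0$, and let \eqref{QG} hold. Suppose that $\rho_0>0$, $\norm{\lambda^*}\le\rho_0$ and $\norm{\D\Phi(x^*)}\le G$. Put $H_0=L_0+3\rho_0L$, and let $\sigma>0$ satisfy
\begin{equation}\label{sigma}
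\D\Phi(x^*)\D\Phi(x^*)^T+\frac{H_0}{2\rho_0}\operatorname{diag}(-\Phi(x^*))\succeq\sigma^2I_m .
\end{equation}
Such a $\sigma$ exists if and only if the active gradients at $x^*$ are linearly independent. Choose $R_0\ge\max\{\norm{x^0-x^*},\,\sigma\rho_0/\sqrt{H_0\mu}\}$. Then the restarted PC method generates points with
\[
\norm{x^j-x^*}\le2^{-j}R_0,\qquad j=0,1,\dots,
\]
and each of them costs $O(\sqrt{H_0/\mu}\,(1+G/\sigma))$ further evaluations.
\end{theorem}
\begin{proof}
The kernel of the matrix on the left of \eqref{sigma} consists of the vectors $\nu$ supported on the active set with $\D\Phi(x^*)^T\nu=0$. This proves the assertion about $\sigma$. The function $\Lag(\cdot,\lambda^*)$ is $H_0$-smooth and minimal at $x^*$, so $\mu\le H_0$.

Put $R_j=2^{-j}R_0$ and $\rho_j=\min\{\rho_0,\sqrt{H_0\mu}\,R_j/\sigma\}$. We maintain $\norm{x^j-x^*}\le R_j$ and $\norm{\hat\lambda^j-\lambda^*}\le\rho_j$, starting from $\hat\lambda^0=0$. In round $j$, the set $\Lambda$ has center $\hat\lambda^j$ and radius $\rho_j$. Its points satisfy $\norm{\lambda-\lambda^*}\le2\rho_0$ and $\norm\lambda\le3\rho_0$, so $H\le H_0$ in \eqref{H}. Let
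\[
\Delta=\mu R_j^2/8,\qquad\tau=\sqrt{2\Delta/H_0}=\tfrac12R_j\sqrt{\mu/H_0}.
\]
Run the PC method from $x^j$ with $R=2R_j$ and $\eps=\Delta/7$. Let $t$ be the least power of two that satisfies \eqref{cond} with $H_0$, $\rho_j$ and $G+L\tau$ in place of $H$, $\rho$ and $G$. Since $\rho_jL\le H_0$,
\[
t=O\Big(\sqrt{H_0/\mu}+\frac{\rho_jG}{\mu R_j}+\frac{\rho_jL\tau}{\mu R_j}\Big)=O\big(\sqrt{H_0/\mu}\,(1+G/\sigma)\big).
\]
If $\norm{x-x^*}\le\tau$, then $\norm{x-x^j}\le R$ and $\norm{\D\Phi(x)}\le G+L\tau$. Lemma \ref{lem:ref}(a) and Theorem \ref{thm:gap} therefore give
\begin{equation}\label{round}
f^*\le\Lag(\bar x,\lambda^*)\le\Lag(x,\bar\lambda)+\Delta\qquad\text{whenever }\norm{x-x^*}\le\tau .
\end{equation}
Taking $x=x^*$ and using \eqref{QG}, we see that $x^{j+1}=\bar x$ is within distance $R_{j+1}$ of $x^*$.

Next let $u=\nabla_x\Lag(x^*,\bar\lambda)=\D\Phi(x^*)^T(\bar\lambda-\lambda^*)$. Take $x=x^*-\tau u/\norm u$ in \eqref{round}, or $x=x^*$ if $u=0$. Since $\Lag(\cdot,\bar\lambda)$ is $H_0$-smooth,
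\[
\tau\norm u-\bar\lambda^T\Phi(x^*)\le\Delta+H_0\tau^2/2=2\Delta .
\]
In particular, $\norm u\le H_0\tau$. For an inactive index $i$ we have $\lambda_i^*=0$, and hence $(\bar\lambda_i-\lambda_i^*)^2\le2\rho_0\bar\lambda_i$. Now \eqref{sigma} yields
\[
\sigma^2\norm{\bar\lambda-\lambda^*}^2\le\norm u^2-H_0\bar\lambda^T\Phi(x^*)\le2H_0\Delta=H_0\mu R_{j+1}^2 .
\]
We take $\hat\lambda^{j+1}=\bar\lambda$ if $\rho_{j+1}<\rho_0$, and $\hat\lambda^{j+1}=0$ otherwise. This completes the induction.
\end{proof}

\begin{remark}
Theorem \ref{thm:lin} needs neither strict complementarity nor any rank condition away from $x^*$. The bound on the cost of a round does not depend on $x^0$. If all constraints are active, $\sigma$ can be taken as the least singular value of $\D\Phi(x^*)$.
\end{remark}

\section{Examples and Lower Bounds}\label{sec5}

\subsection{Quadratic Constraints}

The test problem of \cite{WG} has the form
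\begin{equation}
\min\{\norm{B_0x-b_0}^2\mid\norm{B_ix-b_i}^2\le c_i,\ i=1,\dots,m\}.
\end{equation}
Here $L_i=2\norm{B_i}^2$. An evaluation takes one product with each $B_i$ and each $B_i^T$, and no linear system is solved. Feasibility of $x^*$ gives
\[
G\le2\Big(\sum_{i=1}^mc_i\norm{B_i}^2\Big)^{1/2}.
\]
By contrast, any Jacobian bound $M$ on a ball of radius $R$ is at least $2R\max_{i\ge1}\norm{B_i}^2$. So \eqref{main} grows linearly in $R$, whereas $\rho MR/\eps$ grows quadratically. If the $c_i$ are $O(\eps)$, while $\rho$, $R$ and the $\norm{B_i}$ stay bounded, then \eqref{main} is $O(\eps^{-1/2})$.

\subsection{Worst-Case Instances}

The following constructions adapt known ones \cite{Nem92,OX,Scaman,SCKR} to our error measure and to inequality constraints.

Let $\xi_0$ be a constant, and consider the functions $l_j(\xi)=\alpha_j\xi_j-\alpha_j'\xi_{j-1}$ on $\R^d$, for $j=1,\dots,d$. Collect $d'$ of them in a vector $a(\xi)$. Let $q(\xi)$ be half the sum of the squares of the others. Fix $T<d$. Let $[U\ U']$ be a $(d+2T+1)\times(d+T)$ matrix with orthonormal columns, and let $[V\ V']$ be an orthogonal matrix of order $d'+T$. Both $U'$ and $V'$ have $T$ columns. Define
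\[
Q(x)=q(U^Tx),\qquad C(x)=Va(U^Tx)+V'U'^Tx .
\]
The singular values of $\D C$ are those of $\D a$, together with $T$ ones. A \emph{call} at $(y,\nu)$ returns $Q(y)$, $\nabla Q(y)$, $C(y)$ and $\D C^T\nu$.

\begin{lemma}\label{lem:chain}
For every deterministic method making $T$ calls, the matrices can be chosen so that its output $\hat x$ satisfies $(U^T\hat x)_j=0$ for all $j>T$.
\end{lemma}
\begin{proof}
Label the column of $V$ that belongs to $l_j$ by $v_j$, when there is one. Each new column is taken to be a unit vector orthogonal to the earlier columns of its matrix $[U\ U']$ or $[V\ V']$.

First choose $v_1$. At the $j$-th call $(y^j,\nu^j)$, choose $u_j$ and $u_j'$ orthogonal to $y^1,\dots,y^j$. Then choose $v_j'$ so that $\nu^j$ lies in the span of the columns of $[V\ V']$ chosen so far, and then choose $v_{j+1}$. At the end, complete $V$, and take the remaining $u_j$ orthogonal to $y^1,\dots,y^T$ and $\hat x$.

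Then $l_i(U^Ty^j)=0$ for $i>j$, and $\nu^j$ is orthogonal to all $v_i$ and $v_i'$ with $i>j$. So the answer to each call involves only columns that have already been chosen.
\end{proof}

\begin{theorem}\label{thm:low}
Let a deterministic method start from $x^0=0$, make $N\ge1$ evaluations and return $\hat x$. For any positive values of the constants below, there are instances with $\X=\R^n$, $h=0$ and suitable $n,m$ that have the following properties.

(a) The hypotheses of Theorem \ref{thm:main} hold with $L_0,L,R,\rho$, we have $\norm{\D\Phi(x^*)}\le G$, and
\[
E(\hat x)\ge\max\Big\{\frac{(L_0+\rho L)R^2}{8(2N+1)^2},\ \frac{\rho GR}{\sqrt8\,(2N+1)}\Big\}.
\]

(b) The hypotheses of Theorem \ref{thm:qg} hold with $\mu,\rho,G$, $L_0=\mu$ and $L=0$, and $E(\hat x)\ge\rho^2G^2/[16\mu(2N+1)^2]$.

(c) If $L_0\ge2\mu$ and $G\ge4\sigma$, the hypotheses of Theorem \ref{thm:lin} hold with $L_0,\mu,G,\sigma$, $L=0$ and some $\rho_0$, and
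\[
\norm{\hat x-x^*}\ge\frac1{17}\exp\Big(-\frac{24N\sigma}{G}\sqrt{\frac{\mu}{L_0}}\Big)\norm{x^0-x^*}>0 .
\]
\end{theorem}
\begin{proof}
In each instance below, an evaluation can be answered with two calls. We apply Lemma \ref{lem:chain} with $T=2N$.

(a) Take $d=T+1$ and $\xi_0=R/\sqrt d$, and let $a$ consist of all the functions $l_j=\xi_j-\xi_{j-1}$. The singular values of $\D C$ lie in $[1/d,2]$. The point $x^*=\xi_0U\mathbf 1$ has norm $R$ and is the zero of $C$ of least norm. At $U^T\hat x$ the $l_j$ sum to $-\xi_0$, so $\norm{C(\hat x)}\ge R/d$.

The instance $f=\frac{L_0}8\norm C^2$, $\phi_1=\frac L8\norm C^2$ gives the first term. The instance $f=0$, $\Phi=\frac G{\sqrt8}(C,-C)$ gives the second. In both, $\lambda^*=0$.

(b) Keep the last constraints, and take $f=\frac\mu2\norm x^2$ and $R=\rho G/(\sqrt8\mu d)$. The solution is again $x^*$, and it has a multiplier of norm at most $\sqrt8\mu Rd/G=\rho$. Moreover,
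\[
E(\hat x)\ge-\frac{\mu R^2}2+\frac{\rho GR}{\sqrt8\,d}=\frac{\mu R^2}2 .
\]

(c) Let $p=\lfloor G/(\sqrt{12}\sigma)\rfloor\ge1$ and $k=\lceil T/(p+1)\rceil$. Take $\xi_0=1$, and split $\xi$ into $2k$ consecutive blocks of length $p+1$. Let
\[
\zeta=(\zeta_0,\dots,\zeta_p)=(1,p^{-1/2},\dots,p^{-1/2},1),\qquad\norm\zeta^2\le3 .
\]
For each block $(b_0,\dots,b_p)$, put the $p$ functions $(b_i/\zeta_i-b_{i-1}/\zeta_{i-1})/\sqrt p$ into $a$. They form a matrix $A_0$ with kernel $\R\zeta$ and norm at most $2$. If $b\perp\zeta$, the numbers $b_i/\zeta_i$ have weighted mean zero, so each is at most $p\norm{A_0b}$ in absolute value. Hence $\norm b\le\sqrt3p\norm{A_0b}$. It follows that $\Phi=\frac G2C$ has full row rank, with singular values in $[\sigma,G]$.

For the first index $j$ of each block, put $l_j=\xi_j-\xi_{j-1}$ into $q$. These terms involve disjoint variables. So $f_1=\frac\mu2\norm x^2+\frac{L_0-\mu}2Q$ is $\mu$-strongly convex and $L_0$-smooth.

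Let $x^*$ minimize $f_1$ subject to $\Phi=0$, with multiplier $\nu^*$. The norm of $\nu^*$ does not depend on the orthogonal matrices. Take $f=f_1-\norm{\nu^*}\mathbf 1^T\Phi$. Then $(x^*,\nu^*+\norm{\nu^*}\mathbf 1)$ is a saddle point for \eqref{P}, and all constraints are active. We may use $\rho_0=1+(1+\sqrt m)\norm{\nu^*}$.

The point $x^*$ lies in the range of $U$, and the blocks of $U^Tx^*$ are $c_1\zeta,\dots,c_{2k}\zeta$. The optimality conditions read
\[
c_{i-1}-2c_i+c_{i+1}=\frac{2\mu\norm\zeta^2}{L_0-\mu}\,c_i,\qquad c_0=1,\quad c_{2k+1}=c_{2k}.
\]
So $c_i$ is a positive multiple of $\cosh(\alpha(2k+\frac12-i))$, where $\alpha>0$ and $\alpha^2\le2\cosh\alpha-2\le12\mu/L_0$. In particular, $c_{i+k}\ge e^{-\alpha k}c_i$. The last $k$ blocks of $U^T\hat x$ vanish, and hence $\norm{\hat x-x^*}\ge e^{-\alpha k}\norm{x^*}/\sqrt2$. Finally, $\alpha k\le\sqrt6+24N(\sigma/G)\sqrt{\mu/L_0}$.
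\end{proof}

\section{Conclusion}\label{sec6}

For convex constraints with Lipschitz gradients, the Jacobian at the solution plays the role of the constraint matrix of a linear problem. It determines the $O(1/t)$ term, while curvature appears only in an accelerated term. For smooth problems with quadratic growth and independent active gradients, it also governs a global linear rate. This supports the use of local Jacobians proposed in \cite{WG}, although our method is different and we prove nothing about their iteration.

We do not know whether the exponent $2/3$ in Theorem \ref{thm:main}(c) can be lowered to $1/2$. The lower bounds cover deterministic methods only. The constants have not been optimized, and no numerical tests are reported.

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, SIAM J. Optim. 32 (2022) 1759--1790.
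\end{thebibliography}

\end{document}
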